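\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\title[Linear convergence for triple decomposition]{Generic linear convergence for hyperspectral super-resolution via tensor triple decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
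TTDSR is an L-BFGS method which fuses a hyperspectral and a multispectral image through a regularized triple decomposition of rank $r$. Cui and Chang proved that its iterates converge to a stationary point, and gave no rate. Let $n$ be the smallest of the number of spectral bands and the ranks of the two spatial degradation matrices. We prove that if $n\ge 2r^4$, then for almost every pair of images the unmodified method converges R-linearly from every starting point, with an explicit factor. If only $n\ge r^2$, the same holds unless the limit is a strict saddle of Morse index greater than $n-r^2$. The reason is that the Hessian at the limit degenerates only along the orthogonal symmetries of the model, even when the factors are rank deficient. Examples show that the Kurdyka--\L ojasiewicz exponent can exceed $1/2$ for exceptional data, and for an open set of data when $n$ is too small.
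\end{abstract}

\maketitle

\section{Introduction}

A hyperspectral image (HSI) records a scene in many spectral bands on a coarse grid. A multispectral image (MSI) records it in a few bands on a fine grid. Fusion estimates a super-resolution image (SRI) that is fine in both respects. Tensor methods fit one low rank model to the two observations, for instance a CP model \cite{KFSM} or a Tucker model \cite{PUCB}.

Cui and Chang \cite{CC} used the triple decomposition of Qi, Chen, Bakshi and Zhang \cite{QCBZ}, which is a tensor ring with three nodes. They added a Tikhonov term and minimized the resulting polynomial by an L-BFGS method called TTDSR. Their main theorem states that the whole sequence of iterates converges to a first-order stationary point. It leaves open how fast this happens and what the objective looks like near the limit.

Earlier work on these questions is of three kinds. The first expresses the rate through the Kurdyka--\L ojasiewicz (KL) exponent. See Attouch and Bolte \cite{AB}, and for limited memory methods Chang, Chen and Qi \cite{CCQ} and vom Dahl, De Marchi and Kanzow \cite{DDK}. A linear rate follows if the exponent is $1/2$. The general bound of D'Acunto and Kurdyka \cite{DK} for a sextic in $N$ variables is $1-1/(6\cdot 15^{N-1})$, which yields only a very slow sublinear rate. Mannel \cite{Man} obtains a linear rate for a cautious L-BFGS method under local strong convexity. For $r\geq2$ the symmetries of the present model exclude strong convexity near every nonzero stationary point.

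The second kind proves nondegeneracy for generic data, and is the closest to this paper. Hu and Li \cite{HL} did so for rank-one approximation, and Hu and Ye \cite{HY1} for orthogonal approximation. Hu and Ye \cite{HY2} then treated unregularized least squares over smooth varieties under a stratification hypothesis, which they verified for partially orthogonal tensors. The route from generic nondegeneracy to a linear rate is taken from these papers. Bottman, Cooper and Lerario \cite{BCL} study nondegeneracy when the regularizer has a generic weight for each variable, which would change the model.

The third kind concerns tensor rings. Chen, Li and Lu \cite{CLL} found spurious local minima, and Gao, Peng and Yuan \cite{GPY} described the quotient geometry for factors of full rank. Full rank cannot be assumed here. For example, the origin is a strict local minimizer for all data. To our knowledge, the generic KL exponent of the regularized triple decomposition has not been determined for $r\ge2$, even for a single fully observed tensor.

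In this paper we determine it when the images are large compared with $r$. Let $P_1,P_2$ be the spatial degradation matrices, let $n_3$ be the number of bands of the HSI, and put
\begin{equation}\label{eq:n}
n=\min\{\rank P_1,\rank P_2,n_3\},\qquad \kappa=6\lfloor r^4/4\rfloor .
\end{equation}
We show that, for almost all data, a stationary point of Morse index $\nu$ is nondegenerate up to symmetry as soon as
\begin{equation}\label{eq:size}
n\ \ge\ r^2+\min\{\nu,\kappa\}.
\end{equation}
Hence TTDSR converges R-linearly from every starting point if $n\ge r^2+\kappa$, and in particular if $n\ge2r^4$. If $n\ge r^2$, it does so whenever the limit has index at most $n-r^2$, and all second-order stationary points are local minimizers and give only finitely many SRIs. The data need not be close to a low rank tensor, and the degradation matrices need not be generic.

The main new step is to show that the spans of the slices of the three factors are closed under matrix multiplication. Null vectors of the Hessian then turn out to be derivations of a semisimple matrix algebra, and such derivations come from symmetries.

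Section \ref{s:pre} fixes notation, and Section \ref{s:model} recalls the model and the algorithm. Section \ref{s:stat} studies the stationary points. The main theorem is Theorem \ref{thm:main} in Section \ref{s:conv}. Section \ref{s:ex} contains two examples, and Section \ref{s:end} concludes.

\section{Preliminary}\label{s:pre}

All spaces carry the Frobenius inner product. Put $\M=\R^{r\times r}$. For linear spaces $\fa,\fb$ of matrices, $\fa\fb$ is the span of all products and $\fa^\top$ is the space of transposes.

A factor tensor is identified with the tuple $A=(A_1,\dots,A_m)$ of its slices in $\M$. For $u\in\R^m$, $E\in\M$ and a matrix $G$ with $m$ columns, write
\[
A[u]=\sum_i u_iA_i,\qquad u\otimes E=(u_iE)_i,\qquad (GA)_i=\sum_jG_{ij}A_j .
\]
Then $\langle u\otimes E,A\rangle=\langle E,A[u]\rangle$ and $(GA)[u]=A[G^\top u]$. For a subspace $V$ we put $A[V]=\{A[u]:u\in V\}$.

A smooth family of matrices of constant rank has a smooth pseudoinverse. So if a linear system has such a matrix and a smooth right-hand side, and stays consistent, then any solution at one parameter value extends to a smooth family of solutions. We use this repeatedly.

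The \emph{index} of a symmetric matrix is its number of negative eigenvalues.

\begin{lemma}\label{lem:iso}
Let $W$ be symmetric of index $\nu$. Let $u\mapsto h^u$ be a linear map on a space $U$ such that $\langle h^u,Wh^u\rangle=0$ and $Wh^u\ne0$ for all $u\neq0$. Then $\dim U\le\nu$.
\end{lemma}

\begin{proof}
Otherwise some $h^u$ with $u\ne0$ is orthogonal to all eigenvectors with negative eigenvalue. For this vector, $\langle h^u,Wh^u\rangle=0$ forces $Wh^u=0$.
\end{proof}

A function $f$ has \emph{KL exponent} $1/2$ at $x_*$ if $|f(x)-f(x_*)|\le K\|\nabla f(x)\|^2$ near $x_*$ for some $K$. The standard facts on semialgebraic sets used below are in \cite{BCR}.

\section{The triple decomposition model and the TTDSR algorithm}\label{s:model}

\subsection{The model}
Let $P_1\in\R^{n_1\times m_1}$, $P_2\in\R^{n_2\times m_2}$, $P_3\in\R^{m_3\times n_3}$ and $\mu>0$ be arbitrary. The variable is $x=(A,B,C)\in\M^{m_1}\times\M^{m_2}\times\M^{n_3}$. With the slices suitably oriented, the triple product of \cite{QCBZ} is
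\[
\tau(A,B,C)_{ijk}=\tr(A_iB_jC_k).
\]
The data $Y=(\mathcal Y_h,\mathcal Y_m)$ lie in $\Y=\R^{n_1\times n_2\times n_3}\times\R^{m_1\times m_2\times m_3}$. The objective of \cite{CC} is
\[
f_Y(x)=\|Y-\Phi(x)\|^2+\mu\|x\|^2,\qquad
\Phi(x)=\bigl(\tau(P_1A,P_2B,C),\,\tau(A,B,P_3C)\bigr),
\]
and the estimated SRI is $\tau(x)$.

For $z\in\Y$ put $\varphi_z=\langle z,\Phi(\cdot)\rangle$. At a pair $(Y,x)$, let $J$ be the Jacobian of $\Phi$ and let $R=Y-\Phi(x)$. Then $\nabla\varphi_z(x)=J^\top z$ and
\begin{equation}\label{eq:W}
\tfrac12\nabla f_Y(x)=\mu x-J^\top R,\qquad
W:=\tfrac12\nabla^2f_Y(x)=J^\top J+\mu I-\nabla^2\varphi_R(x).
\end{equation}
The Morse index $\nu$ of a stationary point is the index of $W$. Directions in the space of variables are written $v=(v_A,v_B,v_C)$.

The group $O(r)^3$ acts isometrically by
\[
(A_i,B_j,C_k)\mapsto(O_1A_iO_2^\top,\ O_2B_jO_3^\top,\ O_3C_kO_1^\top),
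\]
and it preserves $\tau$, $\Phi$ and $f_Y$. Let $T_x$ be the tangent space at $x$ to the orbit of $x$. At a stationary point, $T_x\subseteq\ker W$. We call the point \emph{nondegenerate} if $\ker W=T_x$.

\subsection{The algorithm}
Fix $\sigma,\beta,\epsilon\in(0,1)$ and a memory $l$. Write $g_k=\nabla f_Y(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. TTDSR sets $x_{k+1}=x_k-\alpha_kH_kg_k$, where $\alpha_k$ is the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ with
\begin{equation}\label{eq:armijo}
f_Y(x_k-\alpha H_kg_k)\le f_Y(x_k)-\sigma\alpha\, g_k^\top H_kg_k .
\end{equation}
The matrix $H_k$ is obtained from $\gamma_kI$ by inverse BFGS updates with the pairs $(s_j,y_j)$ of the last $l$ iterations, and a pair is skipped if $y_j^\top s_j<\epsilon$. The number $\gamma_k$ is a Barzilai--Borwein quotient of the latest pair if that pair is accepted, and is $1$ otherwise; see \cite[Section 4.1 and Lemma B.3]{CC}. We consider infinite runs, so that $g_k\ne0$ for all $k$.

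\begin{theorem}[{\cite[Theorem 5.8]{CC}}]\label{thm:CC}
Every infinite sequence generated by TTDSR converges to a stationary point of $f_Y$.
\end{theorem}

\section{Stationary points for generic data}\label{s:stat}

\subsection{Branches of stationary points}
A \emph{branch} is a smooth map $Y\mapsto x(Y)$ on a nonempty open subset of $\Y$ such that $x(Y)$ is stationary for $f_Y$ and the following integers are constant:
\begin{itemize}
\item the rank and the index of $W$;
\item $\dim A[V]$ for $V=\R^{m_1}$, $\ker P_1$ and $\ran P_1^\top$;
\item the corresponding dimensions for $(B,P_2)$ and $(C,P_3)$.
\end{itemize}
We call the nine spaces $V$ in this list \emph{basic}. A branch is \emph{good} if its index satisfies \eqref{eq:size}. The derivative of a branch at the point under consideration is denoted by $X$.

\begin{lemma}\label{lem:select}
Let $\Sigma$ be a semialgebraic set of pairs $(Y,x)$ with $\nabla f_Y(x)=0$. Either $\Sigma$ contains the graph of a branch, or its projection to $\Y$ lies in a closed semialgebraic set of dimension less than $\dim\Y$.
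\end{lemma}

\begin{proof}
Split $\Sigma$ according to the values of the integers above, and split each part into finitely many smooth semialgebraic manifolds. If the projection of one of these has full dimension, it has positive measure. By Sard's theorem the projection is then a submersion somewhere on that manifold, and a local section is a branch. Otherwise take the closure of the projection, which has the same dimension.
\end{proof}

The first identity of the next lemma is the usual computation behind generic Morse theorems; compare \cite[\S6]{Mil}.

\begin{lemma}\label{lem:first}
On a branch,
\begin{equation}\label{eq:first}
WX=J^\top,\qquad \ker W\subseteq\ker J,\qquad JX=X^\top J^\top .
\end{equation}
Moreover, if $V$ is basic for $A$, then
\begin{equation}\label{eq:rank}
v\in\ran X,\quad u\in V,\quad A[u]=0\quad\Longrightarrow\quad v_A[u]\in A[V],
\end{equation}
and likewise for $B$ and $C$.
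\end{lemma}

\begin{proof}
Differentiating $\nabla f_Y(x(Y))=0$ gives $WX=J^\top$. Hence $J=X^\top W$, and the rest of \eqref{eq:first} follows. For \eqref{eq:rank}, extend $u$ to a smooth solution in $V$ of $A[u]=0$ along the branch, and differentiate.
\end{proof}

Call $G\in\R^{m_1\times m_1}$ \emph{admissible} if it maps $\ker P_1$ into itself. Then $G^\top$ preserves $\ran P_1^\top$, and $P_1G=G'P_1$ for some $G'$. Thus there is a linear map $\widehat G$ on $\Y$ with
\begin{equation}\label{eq:hat}
\Phi(GA',B',C')=\widehat G\,\Phi(x')\qquad\text{for all }x'=(A',B',C').
\end{equation}
Admissible matrices for $B$ and $C$ are defined with $P_2$ and $P_3$.

\begin{lemma}\label{lem:gram}
Let $x$ be stationary and $Jv=0$. Suppose that $Wv\perp(GA,0,0)$ for all admissible $G$. Then
\begin{equation}\label{eq:gram}
\langle v_A[u],A[u']\rangle+\langle A[u],v_A[u']\rangle=0\qquad\text{for all }u,u'\in\R^{m_1}.
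\end{equation}
The same holds for $B$ and $C$.
\end{lemma}

\begin{proof}
By \eqref{eq:hat}, for every $x'$,
\[
\tfrac12\langle\nabla f_Y(x'),(GA',0,0)\rangle=\mu\langle A',GA'\rangle-\langle Y-\Phi(x'),\widehat G\,\Phi(x')\rangle .
\]
Differentiate at $x$ in the direction $v$. The left side and the last term have derivative zero, so $\langle v_A,(G+G^\top)A\rangle=0$. Every symmetric matrix equals $G+G^\top$ for an admissible $G$: take $G$ upper triangular in an orthonormal basis that begins with a basis of $\ker P_1$. Apply this to $uu'^\top+u'u^\top$.
\end{proof}

We shall perturb the data in special directions. To each factor attach a basic space and a space of $\M$-valued functions of $x'$:
\begin{align*}
V_A&=\ran P_1^\top,&\cQ_A&=\spn\{(P_2B')_jC'_k,\ B'_j(P_3C')_k\},\\
V_B&=\ran P_2^\top,&\cQ_B&=\spn\{C'_k(P_1A')_i,\ (P_3C')_kA'_i\},\\
V_C&=\R^{n_3},&\cQ_C&=\spn\{(P_1A')_i(P_2B')_j\}.
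\end{align*}
Each of $V_A,V_B,V_C$ has dimension at least $n$. Put $U_A=\{u\in V_A:A[u]=0\}$, and define $U_B,U_C$ in the same way.

For $u\in V_A$ and $Q\in\cQ_A$, the function $\tr(A'[u]Q(x'))$ is a linear combination of the entries of $\Phi(x')$. So there is $z(u,Q)\in\Y$, linear in $u$, with
\begin{equation}\label{eq:test}
\varphi_{z(u,Q)}(x')=\tr\bigl(A'[u]\,Q(x')\bigr).
\end{equation}
This holds for $B$ and $C$ as well.

Conversely, for every $u\in\R^{m_1}$ there is $Q_u\in\cQ_A$ such that
\[
\varphi_R(u\otimes F,B',C')=\tr\bigl(FQ_u(x')\bigr)\qquad\text{for all }F\in\M .
\]
Write $\partial_vQ$ for the derivative of $Q$ at $x$ in the direction $v$. By \eqref{eq:W} and \eqref{eq:first}, on a branch we have
\begin{equation}\label{eq:stat}
\mu A[u]^\top=Q_u(x),\qquad \mu\, v_A[u]^\top=\partial_vQ_u\quad\text{for }v\in\ker W .
\end{equation}
The same holds for $B$. It also holds for $C$, except that $Q_u$ is then only a linear combination of the functions $A'_iB'_j$, and need not lie in $\cQ_C$.

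\subsection{The spans of the slices}
Let $\fa,\fb,\fc\subseteq\M$ be the spans of the slices of $A,B,C$.

\begin{proposition}\label{prop:closed}
At every point of a good branch, $A[V_A]=\fa$, $B[V_B]=\fb$ and
\begin{equation}\label{eq:closed}
\fb\fc=\fa^\top,\qquad\fc\fa=\fb^\top,\qquad\fa\fb=\fc^\top .
\end{equation}
\end{proposition}

\begin{proof}
Put $S_A=\{Q(x)^\top:Q\in\cQ_A\}$. By \eqref{eq:stat}, $A[V_A]\subseteq\fa\subseteq S_A$. Suppose that $A[V_A]\ne S_A$. Choose $Q\in\cQ_A$ such that $E=Q(x)^\top$ is nonzero and orthogonal to $A[V_A]$. Then $\dim A[V_A]\le r^2-1$, so
\begin{equation}\label{eq:room}
\dim U_A\ge n-r^2+1>\min\{\nu,\kappa\}.
\end{equation}
For $u\in U_A$ put $h^u=Xz(u,Q)$ and $w^u=(u\otimes E,0,0)$. Since $A[u]=0$, the gradient of \eqref{eq:test} at $x$ is $w^u$. Hence
\[
Wh^u=J^\top z(u,Q)=w^u .
\]
In particular $u\mapsto h^u$ is injective. By \eqref{eq:rank}, $\langle w^u,v\rangle=\langle E,v_A[u]\rangle=0$ for all $v\in\ran X$, that is, $X^\top w^u=0$. Thus $\langle h^u,Wh^u\rangle=0$, and Lemma \ref{lem:iso} gives $\dim U_A\le\nu$.

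Next, $Jh^u=X^\top w^u=0$ by \eqref{eq:first}. For admissible $G$ we have $\langle w^u,(GA,0,0)\rangle=\langle E,A[G^\top u]\rangle=0$, and the other two components of $w^u$ vanish. So $h=h^u$ satisfies \eqref{eq:gram} for all three factors.

If $A[u']=0$, then $h_A[u']\perp\fa$ by \eqref{eq:gram} and $h_A[u']\in\fa$ by \eqref{eq:rank}, whence $h_A[u']=0$. Therefore $h_A[\cdot]=\Omega(A[\cdot])$ for a linear map $\Omega:\fa\to\M$. By \eqref{eq:gram}, $\Omega$ extends to a skew-symmetric operator on $\M$. The same is true for $h_B$ and $h_C$. So all $h^u$ lie in a space of dimension at most $3r^2(r^2-1)/2\le\kappa$. This gives $\dim U_A\le\kappa$, and contradicts \eqref{eq:room}.

Hence $A[V_A]=\fa=S_A$, and symmetrically $B[V_B]=\fb=S_B$. It follows that $S_A^\top=\fb\fc$, $S_B^\top=\fc\fa$ and $S_C^\top=\fa\fb$. Now \eqref{eq:stat} gives $C[V_C]=\fc\subseteq S_C$, and the same argument, applied to $C$, gives equality.
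\end{proof}

\subsection{The kernel of the Hessian}
Up to and including Proposition \ref{prop:kernel}, we work at an arbitrary point $(Y,x)$ of a good branch.

Call $v$ a \emph{derivation} if it preserves the linear relations between slices and products of slices. That is, for every $u\in\R^{m_1}$ and every linear combination $Q$ of the functions $B'_jC'_k$,
\begin{equation}\label{eq:der}
A[u]^\top=Q(x)\quad\Longrightarrow\quad v_A[u]^\top=\partial_vQ,
\end{equation}
and the two cyclic versions hold too.

\begin{lemma}\label{lem:der}
Every derivation lies in $T_x$.
\end{lemma}

\begin{proof}
See Appendix \ref{app}.
\end{proof}

Call $v$ \emph{internal} if the slices of $v_A,v_B,v_C$ lie in $\fa,\fb,\fc$, and \emph{external} if they lie in $\fa^\perp,\fb^\perp,\fc^\perp$. The two kinds of vectors form orthogonal complements. By \eqref{eq:closed}, $\nabla f_Y$ maps the space of internal vectors, which contains $x$, into itself. So the symmetric matrix $W$ preserves both spaces.

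If $F\in\fa$, $F'\in\fb^\perp$ and $F''\in\fc$, then $\tr(FF'F'')=\langle F',(F''F)^\top\rangle=0$. Thus $(\fb^\perp\fc)^\top\subseteq\fa^\perp$, and similarly $(\fb\fc^\perp)^\top\subseteq\fa^\perp$. For $Q$ as in \eqref{eq:der} we obtain
\begin{equation}\label{eq:split}
(\partial_vQ)^\top\in\fa\ \text{ for internal }v,\qquad(\partial_vQ)^\top\in\fa^\perp\ \text{ for external }v,
\end{equation}
and cyclically.

\begin{lemma}\label{lem:internal}
Every internal $v\in\ker W$ lies in $T_x$. Moreover, $Xz\in T_x$ whenever $J^\top z=0$.
\end{lemma}

\begin{proof}
Let $v\in\ker W$ be internal. Then $Jv=0$, so \eqref{eq:gram} holds. Since $v_A[u]\in\fa$, it follows that $v_A[u]=D_A(A[u])$ for a skew-symmetric operator $D_A$ on $\fa$. Define $D_B,D_C$ in the same way. The slices of $P_1A,P_2B,C$ span $\fa,\fb,\fc$, so the HSI component of $Jv=0$ says that
\[
\tr\bigl(D_A(F)F'F''\bigr)+\tr\bigl(F\,[D_B(F')F''+F'D_C(F'')]\bigr)=0
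\]
on $\fa\times\fb\times\fc$. The first term equals $-\langle F,D_A((F'F'')^\top)\rangle$, and the square bracket lies in $\fa^\top$. Hence
\begin{equation}\label{eq:leibniz}
D_A\bigl((F'F'')^\top\bigr)^\top=D_B(F')F''+F'D_C(F'').
\end{equation}
With its cyclic versions, this shows that $v$ is a derivation. So $v\in T_x$.

Now let $J^\top z=0$ and $v=Xz$. Then $Wv=0$, so the internal part of $v$ lies in $T_x$. Suppose that $A[u]^\top=Q(x)$ as in \eqref{eq:der}. By Proposition \ref{prop:closed}, this equation for $u$ stays consistent along the branch. Extend $u$ to a smooth solution and differentiate in the direction $z$. We get $v_A[u]-(\partial_vQ)^\top\in\fa$. Projecting to $\fa^\perp$ and using \eqref{eq:split}, we see that the external part of $v$ satisfies \eqref{eq:der}. The cyclic versions follow in the same way, so this part lies in $T_x$ too.
\end{proof}

Let $V$ be basic for $A$. Say that $v$ is \emph{tame on} $V$ if $v_A[u]=0$ for all $u\in V$ with $A[u]=0$. Say that $V$ is \emph{tame} if, at every point of the branch, every vector of $\ker W$ is tame on $V$. The same terms apply to $B$ and $C$.

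\begin{lemma}\label{lem:second}
Let $J^\top z=0$ and $v\in\ker W$. There is a vector $h$, tame on every tame basic space, such that
\begin{equation}\label{eq:second}
Wh=\nabla^2\varphi_z(x)\,v .
\end{equation}
Moreover, the six spaces $\ker P_i$ and $\ran P_i^\top$ are tame.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:internal}, $Xz=\xi\cdot x$ for some $\xi$ in the Lie algebra of $O(r)^3$. The point $x(t)=\exp(-t\xi)\cdot x(Y+tz)$ is stationary for $f_{Y+tz}$, and $x(t)=x+O(t^2)$. Its matrix $W(t)$ has constant rank, and by \eqref{eq:W},
\[
W(t)=W-t\nabla^2\varphi_z(x)+O(t^2).
\]
Extend $v$ to a smooth family $v(t)=v+th+O(t^2)$ in $\ker W(t)$. The terms of order $t$ give \eqref{eq:second}.

Let $V$ be tame, say for $A$, and let $u\in V$ with $A[u]=0$. Then $A(t)[u]=O(t^2)$. By constancy of the rank there is $u(t)=u+O(t^2)$ in $V$ with $A(t)[u(t)]=0$. Tameness is invariant under $O(r)^3$, so $v(t)_A[u(t)]=0$. The terms of order $t$ give $h_A[u]=0$.

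For the last assertion, let $u\in\ker P_1\cup\ran P_1^\top$ with $A[u]=0$. The matrix $G=uu^\top$ is admissible. For $z=\widehat G^\top R$, formula \eqref{eq:hat} gives
\[
\varphi_z(x')=\varphi_R(u\otimes A'[u],B',C')=\tr\bigl(A'[u]\,Q_u(x')\bigr).
\]
Both factors vanish at $x$ by \eqref{eq:stat}, so $J^\top z=0$. For $v\in\ker W$, \eqref{eq:second} and \eqref{eq:stat} now yield
\[
0=\langle v,\nabla^2\varphi_z(x)v\rangle=2\tr\bigl(v_A[u]\,\partial_vQ_u\bigr)=2\mu\|v_A[u]\|^2 .
\]
The proof for $B$ and $C$ is the same.
\end{proof}

\begin{lemma}\label{lem:rel}
Suppose that $V_A$ is tame, and let $v\in\ker W$ be external. If $Q\in\cQ_A$ and $Q(x)=0$, then $\partial_vQ=0$. The same holds for $B$ and $C$.
\end{lemma}

\begin{proof}
Suppose that $E=(\partial_vQ)^\top\ne0$. By \eqref{eq:split}, $E\perp\fa$, so \eqref{eq:room} holds. Let $u\in U_A$ and $z=z(u,Q)$. Both factors in \eqref{eq:test} vanish at $x$, so $J^\top z=0$. Since also $v_A[u]=0$, we have
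\[
\nabla^2\varphi_z(x)v=(u\otimes E,0,0)=:w^u .
\]
Apply Lemma \ref{lem:second} for $u$ in a basis of $U_A$, and extend linearly. We obtain vectors $h^u$, tame on all tame basic spaces, with $Wh^u=w^u$. Since $w^u$ is external, we may replace $h^u$ by its external part, and this preserves tameness.

Now $\langle h^u,Wh^u\rangle=\langle E,h^u_A[u]\rangle=0$, so $\dim U_A\le\nu$ by Lemma \ref{lem:iso}. Put $d=\dim\fa$. On each of the complementary spaces $\ker P_1$ and $\ran P_1^\top$, the map $h^u_A[\cdot]$ factors through $A[\cdot]$ and takes values in $\fa^\perp$. Such maps form a space of dimension at most $d(r^2-d)\le\lfloor r^4/4\rfloor$. The same count applies to $B$ and $C$. As $u\mapsto h^u$ is injective, $\dim U_A\le\kappa$. This contradicts \eqref{eq:room}.
\end{proof}

\begin{proposition}\label{prop:kernel}
Every point of a good branch is nondegenerate.
\end{proposition}

\begin{proof}
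By Lemmas \ref{lem:der} and \ref{lem:internal}, it suffices to show that an external $v\in\ker W$ is a derivation. The spaces $V_A$ and $V_B$ are tame by Lemma \ref{lem:second}. By Lemma \ref{lem:rel}, the rule
\[
D_A\bigl(Q(x)^\top\bigr)=(\partial_vQ)^\top,\qquad Q\in\cQ_A,
\]
defines a linear map $D_A:\fa\to\M$. By \eqref{eq:stat}, $v_A[u]=D_A(A[u])$ for all $u$. In the same way we get $D_B$ with $v_B[u]=D_B(B[u])$.

Next we show that $V_C$ is tame. Let $C[u]=0$. The functions $(P_2B')_jC'[u]\in\cQ_A$ and $C'[u](P_1A')_i\in\cQ_B$ vanish at $x$. Lemma \ref{lem:rel} gives $\fb\,v_C[u]=0$ and $v_C[u]\,\fa=0$. On the other hand, $v_C[u]^\top\in\fa\M+\M\fb$ by \eqref{eq:stat}. Hence $\tr(v_C[u]\,v_C[u]^\top)=0$. Internal vectors of $\ker W$ lie in $T_x$, so they are tame on $V_C$ as well. This applies at every point of the branch, so $V_C$ is tame.

Lemma \ref{lem:rel} now defines $D_C:\fc\to\M$ by $D_C(Q(x)^\top)=(\partial_vQ)^\top$ for $Q\in\cQ_C$. Taking $Q=(P_1A')_i(P_2B')_j$ and using bilinearity, we find
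\[
D_C\bigl((FF')^\top\bigr)^\top=D_A(F)F'+FD_B(F')\qquad(F\in\fa,\ F'\in\fb).
\]
So the rule for $D_C$ is valid for all linear combinations of the $A'_iB'_j$, and \eqref{eq:stat} gives $v_C[u]=D_C(C[u])$. The choices $Q=(P_2B')_jC'_k$ and $Q=C'_k(P_1A')_i$ then give \eqref{eq:leibniz} and its remaining cyclic version. Thus $v$ is a derivation.
\end{proof}

\begin{theorem}\label{thm:generic}
Fix $P_1,P_2,P_3$, $\mu>0$ and $r$. There is a closed semialgebraic set $\mathcal E\subset\Y$ of dimension less than $\dim\Y$ such that, for $Y\notin\mathcal E$, every stationary point of $f_Y$ whose index satisfies \eqref{eq:size} is nondegenerate.
\end{theorem}

\begin{proof}
The pairs $(Y,x)$ for which $x$ is a degenerate stationary point satisfying \eqref{eq:size} form a semialgebraic set. By Proposition \ref{prop:kernel} it contains the graph of no branch. Apply Lemma \ref{lem:select}.
\end{proof}

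\section{Convergence analysis}\label{s:conv}

Write $f=f_Y$. The diagonal entries of $\nabla^2f$ are at least $2\mu$, so this matrix always has a positive eigenvalue. At a stationary point $x_*$, let $\lambda$ be its smallest positive eigenvalue and $L$ its largest. The next lemma is the standard estimate at a nondegenerate critical manifold.

\begin{lemma}\label{lem:KL}
Let $x_*$ be nondegenerate. Then $f$ has KL exponent $1/2$ at $x_*$, and
\begin{equation}\label{eq:PL}
f(x)-f(x_*)\le\frac{1+o(1)}{2\lambda}\,\|\nabla f(x)\|^2\qquad(x\to x_*).
\end{equation}
Some neighborhood of the orbit of $x_*$ contains no stationary point outside that orbit. If $\nu=0$, then $x_*$ is a local minimizer.
\end{lemma}

\begin{proof}
Given $x$ near the orbit, apply the symmetry that moves a nearest point of the orbit to $x_*$. We may thus assume that $x=x_*+h$ with $h$ small and $h\perp T_{x_*}=\ker W$. Then
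\[
f(x)-f(x_*)=\langle h,Wh\rangle+O(\|h\|^3),\qquad\nabla f(x)=2Wh+O(\|h\|^2).
\]
Here $\|Wh\|\ge c\|h\|$ with $c>0$, and $\langle h,Wh\rangle\le\|2Wh\|^2/(2\lambda)$. If $\nu=0$, then also $\langle h,Wh\rangle\ge\lambda\|h\|^2/2$. All assertions follow.
\end{proof}

\begin{theorem}\label{thm:main}
Let $n,\kappa$ be given by \eqref{eq:n}, and let $Y$ lie outside the null set $\mathcal E$ of Theorem \ref{thm:generic}. Let $\{x_k\}$ be an infinite sequence generated by TTDSR, with any starting point and any parameters $l,\sigma,\beta,\epsilon$, and let $x_*$ be its limit. Assume that one of the following holds:
\begin{enumerate}
\item[(a)] $n\ge r^2+\kappa$, which is the case if $n\ge2r^4$;
\item[(b)] $n\ge r^2$, and $x_*$ has Morse index at most $n-r^2$.
\end{enumerate}
Then $x_*$ is nondegenerate and $f$ has KL exponent $1/2$ at $x_*$. With
\[
q=1-2\sigma\lambda\min\Bigl\{1,\frac{2\beta(1-\sigma)}{L}\Bigr\}\in(0,1),
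\]
we have
\[
\limsup_{k\to\infty}\frac{f(x_{k+1})-f(x_*)}{f(x_k)-f(x_*)}\le q,\qquad
\limsup_{k\to\infty}\|x_k-x_*\|^{1/k}\le\sqrt q .
\]
The images $\tau(x_k)$ converge to $\tau(x_*)$ with the same R-linear bound.

Furthermore, $f$ has finitely many stationary orbits if $n\ge r^2+\kappa$. If $n\ge r^2$, the second-order stationary points of $f$ form finitely many orbits, and all of them are local minimizers.
\end{theorem}

\begin{proof}
The limit exists and is stationary by Theorem \ref{thm:CC}. Each of (a) and (b) implies \eqref{eq:size}, so Theorem \ref{thm:generic} and Lemma \ref{lem:KL} apply.

Since $s_k\to0$ and $y_k\to0$, all pairs are eventually skipped. Thus $H_k=I$ for large $k$. Fix $L'>L$. For large $k$, the segment from $x_k$ to $x_k-g_k$ lies in a ball on which $\nabla^2f\preceq L'I$. So \eqref{eq:armijo} holds for all $\alpha\le\min\{1,2(1-\sigma)/L'\}$, and
\[
\alpha_k\ge\min\{1,2\beta(1-\sigma)/L'\}.
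\]
Put $e_k=f(x_k)-f(x_*)$, which is positive because the values decrease strictly. By \eqref{eq:armijo} and \eqref{eq:PL},
\[
e_k-e_{k+1}\ge\sigma\alpha_k\|g_k\|^2\ge\bigl(2\sigma\lambda-o(1)\bigr)\alpha_ke_k .
\]
Letting $L'\downarrow L$ gives the first estimate. Note that $0<1-q\le4\sigma(1-\sigma)\beta<1$.

For large $k$ we also have $\|s_k\|^2\le\alpha_k\|g_k\|^2\le e_k/\sigma$. Hence
\[
\|x_k-x_*\|\le\sum_{j\ge k}(e_j/\sigma)^{1/2},
\]
which gives the second estimate. It carries over to $\tau(x_k)$ because $\tau$ is locally Lipschitz.

Finally, the stationary points satisfying \eqref{eq:size} form a semialgebraic set, which has finitely many connected components. By Lemma \ref{lem:KL}, each orbit is open and closed in this set. So there are finitely many such orbits, and those of index zero consist of local minimizers.
\end{proof}

\begin{remark}
If the noise on the two images has a joint density, then $Y\notin\mathcal E$ with probability one, whatever the true scene is. The threshold $r^2+\kappa$ equals $1$ for $r=1$ and $28$ for $r=2$. For the $36\times36\times200$ HSI used in \cite{CC}, with $P_1,P_2$ of full row rank, (a) covers $r\le2$ and (b) is available for $r\le6$.
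\end{remark}

\begin{remark}
Only the value of $q$ depends on the details of TTDSR. Under (a) or (b), the same proof gives R-linear convergence of any convergent sequence with $f(x_k)-f(x_{k+1})\ge c\max\{\|g_k\|^2,\|s_k\|^2\}$ for some $c>0$.
\end{remark}

\section{Examples}\label{s:ex}

In both examples the $P_i$ are identity matrices and $\mu=2$. With $\bar{\mathcal Y}=(\mathcal Y_h+\mathcal Y_m)/2$,
\[
\tfrac12f(x)=\|\bar{\mathcal Y}-\tau(x)\|^2+\|x\|^2+\text{const}.
\]

\subsection{Exceptional data}
Let $r$ and all dimensions be $1$, so that (a) holds. Put $c=3^{-1/4}$ and $\bar{\mathcal Y}=4c^3$. On the diagonal,
\[
\nabla f(t,t,t)=4t(t-c)^2(t^2+2ct+3c^2)\,(1,1,1).
\]
Start at $(t_0,t_0,t_0)$ with $t_0-c>0$ small. The curvature of $f$ along the diagonal vanishes at $t=c$. By induction, every unit step is accepted, every pair is skipped, and $x_k=(t_k,t_k,t_k)$ with $t_k\downarrow c$ and
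\[
t_{k+1}-c=(t_k-c)-\bigl(24c^3+o(1)\bigr)(t_k-c)^2 .
\]
Hence $k(t_k-c)\to1/(24c^3)$. The convergence is sublinear, so $\mathcal E$ cannot be omitted from Theorem \ref{thm:main}.

\subsection{Small images}
Genericity alone does not give the exponent $1/2$.

\begin{proposition}
Let all dimensions be $2$ and let $r\ge5$. For every $Y$ in a nonempty open set, $f_Y$ has a stationary point at which it does not have KL exponent $1/2$.
\end{proposition}

\begin{proof}
Let $b_q\in\R^2\otimes\R^r$ collect the $q$th rows of $B_1,B_2$, and let $c_p$ collect the $p$th columns of $C_1,C_2$. For a $2\times2$ matrix $N$ write $N(b,c)=b^\top(N\otimes I)c$. Suppose that the two mode-1 slices of the residual $\bar{\mathcal Y}-\tau(x)$ are $sI$ and $N$. Then $x$ is stationary exactly when $x=\nabla\psi(x)$, where
\[
\psi(x)=\sum_{p,q}\bigl[s\,(A_1)_{pq}\langle b_q,c_p\rangle+(A_2)_{pq}N(b_q,c_p)\bigr].
\]

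Take $s>0$, $\theta\in(0,1)$ and $N$ near $N_0=\bigl(\begin{smallmatrix}0&2\\1&0\end{smallmatrix}\bigr)$. Let $e_+,e_-$ be the unit vectors near $(1,0)$ and $(0,1)$ with $e_\pm^\top Ne_\pm=0$. Let $\omega_1,\dots,\omega_r$ be the standard basis of $\R^r$. Put $A_1=s^{-1}\operatorname{diag}(1,1,1,0,\dots,0)$, $A_2=0$ and $c_q=b_q$, where
\[
sb_1=e_+\otimes\omega_1,\quad sb_2=e_-\otimes\omega_2,\quad
sb_3=\sqrt\theta\,e_+\otimes\omega_3+\sqrt{1-\theta}\,e_-\otimes\omega_4,
\]
and $b_q=0$ for $q>3$. Then $x=\nabla\psi(x)$. So $x$ is stationary when the slices of $\bar{\mathcal Y}$ are
\[
sI+s^{-3}\bigl((1+\theta)e_+e_+^\top+(2-\theta)e_-e_-^\top\bigr)\quad\text{and}\quad N .
\]

Rotating the data in modes $1$ and $3$ gives equivalent problems. We thus have eight parameters, and we claim that they fill an open set of tensors $\bar{\mathcal Y}$. Differentiate at $N=N_0$, $\theta=1/2$ and large $s$. The variables $s,\theta$ give all diagonal variations of the first slice. The variable $N$ gives all variations of the second slice, with a relative effect $O(s^{-3})$ on the first. Modulo these directions, the two rotations change the off-diagonal entries of the first slice by $(2,1)+O(s^{-2})$ and $s(1,-1)+O(s^{-3})$. These are independent, which proves the claim.

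By Lemmas \ref{lem:select} and \ref{lem:first}, we may shrink the corresponding open set of data so that $\ker W\subseteq\ker J$ at every stationary point. Define $v$ by varying $b_1$ and $c_1$ in the direction $e_-\otimes\omega_5$, and $b_2$ and $c_2$ in the direction $e_+\otimes\omega_5$. Since $\omega_5$ does not occur in $x$, we have $Jv=0$ and $\nabla^2\psi(x)v=v$. Hence $v\in\ker W$.

Suppose that $f$ has KL exponent $1/2$ at $x$. By a theorem of Feehan \cite[Corollary 3]{Fee}, the stationary set of an analytic function near such a point is an analytic manifold whose tangent space is the kernel of the Hessian. So there is a smooth curve $x(t)=x+tv+O(t^2)$ of stationary points. Its velocity always lies in $\ker W\subseteq\ker J$. Thus the residual is constant along the curve, and Lemma \ref{lem:gram} gives $A_2(t)=0$.

Stationarity now shows that $N(b_q,c_p)=0$ for all $p,q$, and that each $b_q$ is a linear combination of the $c_p$. Hence $N(b_1,b_2)=N(b_2,b_1)=0$ along the curve. Write $b_q=e_+\otimes b_q^++e_-\otimes b_q^-$ and $\rho_\pm=e_\pm^\top Ne_\mp$. The two equations read
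\[
\rho_+\langle b_1^+,b_2^-\rangle+\rho_-\langle b_1^-,b_2^+\rangle=0,\qquad
\rho_-\langle b_1^+,b_2^-\rangle+\rho_+\langle b_1^-,b_2^+\rangle=0 .
\]
As $(\rho_+,\rho_-)$ is near $(2,1)$, they force $\langle b_1^-,b_2^+\rangle=0$. But both vectors equal $t\omega_5+O(t^2)$, a contradiction.
\end{proof}

\section{Conclusion}\label{s:end}

For almost all data, the convergence of TTDSR proved in \cite{CC} is linear from every starting point once $n\ge r^2+\kappa$. For limits that are second-order stationary, $n\ge r^2$ is enough. Some restriction on the data is needed for the linear rate, and some restriction on $n$ is needed for the exponent $1/2$ at all stationary points. We do not know whether $\kappa$ can be replaced by $O(r^2)$. The theorem does not assert that the limit is a global minimizer or that saddle points are avoided.

\appendix
\section{Proof of Lemma \ref{lem:der}}\label{app}

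Let $\fm$ be the space of $3\times3$ block matrices whose blocks $(1,2)$, $(2,3)$, $(3,1)$ lie in $\fa,\fb,\fc$ and whose other blocks vanish. Then \eqref{eq:closed} says that $\fm^2=\fm^\top$.

Let $v$ be a derivation. Taking $Q=0$ in \eqref{eq:der} shows that $v_A[u]$ is a linear function of $A[u]$, and likewise for $B$ and $C$. Thus $v$ defines a linear map $D:\fm\to\R^{3r\times3r}$ that acts block by block. Extend it to $\fm^\top$ by $D(M^\top)=D(M)^\top$. Then \eqref{eq:der} gives
\[
D(MM')=D(M)M'+MD(M')\qquad(M,M'\in\fm).
\]

We first extend $D$ to an algebra. Let $\delta$ be a central symbol with $\delta^2=0$, and put $\fg=\{M+\delta D(M):M\in\fm\}$. In terms of real spans of products, $\fg^2=\fg^\top$, and therefore $\fg^4=(\fg^2)^\top=\fg$. So $\fg+\fg^2+\fg^3$ is a real algebra.

Suppose that this algebra contains $\delta N$. Its three summands occupy disjoint sets of blocks, and the first two are graphs of linear maps. Hence $\delta N\in\fg^3$. For $M\in\fm$, the elements $\delta NM$ and $\delta MN$ lie in $\fg^4=\fg$, so they vanish. As $\fm^\top=\fm^2$, we get $N\fm^\top=\fm^\top N=0$. Thus $N$ is orthogonal to all matrices $MF$ and $FM$ with $M\in\fm$ and $F$ arbitrary. But $N$ is a sum of such matrices, because $\delta N\in\fg^3$. So $N=0$.

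It follows that $\fg+\fg^2+\fg^3$ is the graph of a linear map $D$ on $\fm+\fm^2+\fm^3$ which obeys the product rule. Setting $D(I)=0$ extends it to $\mathfrak A=\R I+\fm+\fm^2+\fm^3$. (If $I$ already lies in the smaller algebra, the product rule gives $D(I)=0$.) The algebra $\mathfrak A$ is closed under transposition.

Derivations of such an algebra are inner by a classical theorem \cite{Hoc}, whose averaging proof we recall. Let $\{F_a\}$ be an orthonormal basis of $\mathfrak A$. For $M\in\mathfrak A$, expanding $MF_a$ in this basis gives
\[
\sum_aMF_a\otimes F_a^\top=\sum_aF_a\otimes F_a^\top M .
\]
Hence $\Gamma=\sum_aF_aF_a^\top$ commutes with $\mathfrak A$. It is positive definite because $I\in\mathfrak A$. Put $\eta=\sum_aD(F_a)F_a^\top$. Applying $D$ to the first tensor factor and multiplying, we get $D(M)\Gamma+M\eta=\eta M$. So $D(M)=\xi M-M\xi$ with $\xi=\eta\Gamma^{-1}$.

For $M\in\fm$, the relation $D(M^\top)=D(M)^\top$ shows that this formula also holds with $-\xi^\top$ in place of $\xi$. We may therefore replace $\xi$ by its skew-symmetric part. Let $\xi_1,\xi_2,\xi_3$ be its diagonal blocks. Take $M$ with a single nonzero block, and compare that block on both sides. The slices of $v$ are then
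\[
\xi_1A_i-A_i\xi_2,\qquad\xi_2B_j-B_j\xi_3,\qquad\xi_3C_k-C_k\xi_1 .
\]
This means that $v\in T_x$. \qed

\end{document}
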